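# Low rank subspace clustering with gross errors: closed form or NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which values of its three weights the low rank subspace clustering (LRSC) problem of Vidal and Favaro can be solved efficiently in the presence of gross errors. We show that the answer is governed by an explicit critical value $\gamma_*$ of the weight $\gamma$ on the errors. When $\gamma\ge\gamma_*$, polynomial thresholding of the data gives a global optimum. For every fixed $\gamma<\gamma_*$, the problem is NP-hard to approximate within some constant factor. The same dichotomy holds for robust PCA with any nondecreasing, concave and sublinear penalty on the singular values, with or without a noise term. Computing $\gamma_*$ also yields an exact formula for the switching point of the polynomial thresholding operator. Finally, we show that the difficulty comes from the effective rank $r$ of the data. Unless both quadratic terms are hard constraints, LRSC can be solved to accuracy $\delta$ with $(r/\delta)^{O(r)}$ singular value decompositions.

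**Keywords:** Subspace clustering; Robust principal component analysis; Polynomial thresholding; Hardness of approximation

## 1. Introduction

High-dimensional data, such as point trajectories in a video or images of faces, often lie near a union of low-dimensional subspaces. A common way of grouping such data is to write each point as a combination of the others and use the coefficients as affinities for spectral clustering.

Favaro et al. (2011) and Vidal and Favaro (2014) proposed to find these coefficients while cleaning the data. Given $D\in\mathbb R^{M\times N}$, their LRSC problem seeks a dictionary $A$, coefficients $C$, noise $G$ and gross errors $E$ that solve

$$
(P)\qquad \min\ \|C\|_*+\frac\tau2\|A-AC\|_F^2+\frac\alpha2\|G\|_F^2+\gamma\|E\|_1\quad\text{s.t.}\quad D=A+G+E,\quad C=C^\top .
$$

Here $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the nuclear, Frobenius and entrywise $\ell_1$ norms. We allow $\tau,\alpha\in(0,\infty]$, where an infinite weight forces the corresponding term to vanish.

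Although $P$ is non-convex, Vidal and Favaro solve it in closed form when $\gamma=\infty$. For finite $\gamma$ they use local methods. It is therefore natural to ask *how far the tractable region extends into the space of weights*. One might expect an intermediate range in which errors are expensive enough to keep the problem easy, yet cheap enough for some to be corrected. We show that no such range exists unless $\mathrm P=\mathrm{NP}$.

### 1.1. Prior work on the complexity of robust low rank models

Closed-form solutions are available for many problems with unitarily invariant norms (Yu and Schuurmans, 2011), but the $\ell_1$ norm lacks this invariance. When $\tau=\alpha=\infty$, Zhang et al. (2015) showed that $P$ is equivalent to minimizing $\operatorname{rank}(A)+\gamma\|D-A\|_1$. Variants with a non-convex surrogate in place of the rank are widely used (Kang et al., 2015), and some have recovery guarantees for incoherent data (Sagan and Mitchell, 2021).

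The closest hardness result is that of Gillis and Vavasis (2018), who proved that rank-one approximation in the $\ell_1$ norm is NP-hard. Ban et al. (2019) gave approximation schemes for fixed rank. They also ruled out constant-factor approximations in $\ell_p$, $1<p<2$, under the Small Set Expansion Hypothesis. Tunçel et al. (2022) proved that decomposing a matrix into a diagonal and a low-rank positive semidefinite part is NP-hard in general and tractable for fixed rank. All of these results concern the rank function itself.

For concave penalties on vectors, Chen et al. (2017) proved hardness under very general conditions. Their instances are encoded in a design matrix, which has no counterpart in $P$. To our knowledge, the complexity of $P$ was not known for any finite $(\tau,\alpha,\gamma)$.

### 1.2. Paper contributions

We classify $P$ for every fixed choice of the weights, in terms of the critical weight in Table 1.

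- For $\gamma\ge\gamma_*$, the closed form with $E=0$ is optimal for all data.
- For $\gamma<\gamma_*$, there is no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. This is our main result. It also covers the rank, Schatten-$p$ ($p<1$), log-determinant, capped, SCAD and MCP penalties.
- If $\min\{\tau,\alpha\}<\infty$, there is an approximation scheme whose cost is exponential only in the effective rank of $D$.

**Table 1.** The critical weight $\gamma_*$.

| | Relaxed ($\tau<\infty$) | Exact ($\tau=\infty$) |
|---|---|---|
| Noise ($\alpha<\infty$) | $2\tau\sqrt{\dfrac{\sqrt{1+\alpha/\tau}-1}{\alpha+\tau}}$ if $\alpha<3\tau$, and $\sqrt\tau$ otherwise | $\sqrt{2\alpha}$ |
| No noise ($\alpha=\infty$) | $\sqrt\tau$ | $\infty$ |

### 1.3. Paper outline

Section 2 reduces $P$ to a problem in $E$ alone. Sections 3 and 4 treat weights above and below $\gamma_*$. Section 5 treats data of small effective rank, and Section 6 concludes. The appendices contain the matrix inequalities and the longer proofs.

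## 2. Background

In this section we recall how $A$, $G$ and $C$ are eliminated from $P$ (Section 2.1) and state the hardness result from which we reduce (Section 2.2).

### 2.1. Subspace clustering by penalizing singular values

For a function $h$ on $[0,\infty)$, let $\Psi_h(X)=\sum_i h(\sigma_i(X))$, where $\sigma_i(X)$ are the singular values of $X$. Define

$$
\operatorname{opt}_h(D)=\min_E\ \Psi_h(D-E)+\gamma\|E\|_1. \tag{1}
$$

By Theorems 1–3 and 5 of Vidal and Favaro (2014), for fixed $E$ the problem $P$ splits into one scalar problem for each singular value of $D-E$. The optimal $A$ is obtained by applying their polynomial thresholding operator $\mathcal P_{\alpha,\tau}$ to these values. Hence $P$ is the case of (1) in which $h$ is

$$
h_{\tau,\alpha}(\sigma)=\min_{\lambda\in\mathbb R,\ 0\le c\le1}\ c+\frac\tau2\lambda^2(1-c)^2+\frac\alpha2(\sigma-\lambda)^2 .
$$

If $\tau=\alpha=\infty$, then $\Psi_h$ is the rank. Otherwise, setting $u=1-c$ and eliminating $\lambda$ gives

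$$
h_{\tau,\alpha}(\sigma)=\min_{0\le u\le1}\ 1-u+\tfrac12w(u)\sigma^2,\qquad w(u)=\Big(\frac1\alpha+\frac1{\tau u^2}\Big)^{-1},\quad w(0)=0. \tag{2}
$$

Our arguments use only a few properties of this function.

**Definition 1.** A *rank surrogate* is a nondecreasing function $h:[0,\infty)\to[0,\infty)$, with $h(0)=0$ and $h(x)/x\to0$ as $x\to\infty$, of one of the following types.

- *Type I:* $h$ is concave, possibly with a jump at $0$.
- *Type II:* $h(x)=f(x^2)$, where $f$ is concave and $(\kappa/2)$-Lipschitz for some $0<\kappa<\infty$.

Its *critical weight* $\gamma_*\in[0,\infty]$ is the Lipschitz constant of $h$.

The rank, Schatten-$p$, capped, SCAD and MCP penalties are of type I, and $\log(1+x^2)$ is of type II. The function (2) is a minimum of affine functions of $\sigma^2$, so it is of type II with $\kappa=w(1)$. Adding a noise term to a type I penalty $g$ produces the type II penalty $\min_{0\le t\le1}g(tx)+\frac\alpha2(1-t)^2x^2$.

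In all cases the cost in (1) is lower semicontinuous and coercive, so the minimum is attained.

### 2.2. Independent sets in cubic graphs

Let $\iota$ denote the size of a largest independent set of a graph. There is a constant $\xi_0>0$ such that it is NP-hard to estimate $\iota$ within $\pm\xi_0n$ for simple 3-regular graphs on $n$ vertices (Chlebík and Chlebíková, 2006; see also Alimonti and Kann, 2000).

If $e(S)$ is the number of edges inside a vertex set $S$, then

$$
\iota=\max_S\ \big(|S|-e(S)\big), \tag{3}
$$

because deleting one endpoint of each such edge leaves an independent set.

## 3. Low rank subspace clustering above the critical weight

In this section we show that the closed form is always optimal precisely when $\gamma\ge\gamma_*$ (Section 3.1). We then compute $\gamma_*$ for LRSC (Section 3.2).

### 3.1. Optimality of the closed form

**Theorem 1.** *Let $h$ be a rank surrogate. Then $E=0$ solves (1) for every $D$ if and only if $\gamma\ge\gamma_*$. If $\gamma<\gamma_*<\infty$, then $\Psi_h(D)\le(\gamma_*/\gamma)\operatorname{opt}_h(D)$.*

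**Proof.** By Lemma 2(a) in Appendix A,

$$
|\Psi_h(X)-\Psi_h(X')|\le\gamma_*\|X-X'\|_1. \tag{4}
$$

Thus $\Psi_h(D)\le\Psi_h(D-E)+\gamma_*\|E\|_1$ for all $E$. This gives both the sufficiency and the approximation ratio. If $\gamma<\gamma_*$, there are $0\le m_0<m$ with $h(m)-h(m_0)>\gamma(m-m_0)$. Then $E=0$ is not optimal for the $1\times1$ matrix $D=m$. $\square$

### 3.2. A formula for the critical weight

The operator $\mathcal P_{\alpha,\tau}$ is linear up to a point $\sigma_*$ and is given by a root of a quartic beyond it. For $\alpha<3\tau$, Vidal and Favaro (2014) characterize $\sigma_*$ implicitly and give an approximation. The next theorem gives $\sigma_*$ and $\gamma_*$ exactly.

**Theorem 2.** *The critical weight of $h_{\tau,\alpha}$ is given by Table 1. For finite $\tau$ and $\alpha$,*

$$
\gamma_*=\frac{2\sqrt{\tau(s-1)}}{s}\quad\text{and}\quad\sigma_*=\frac{\alpha+\tau}{\alpha\tau}\,\gamma_*,\qquad\text{where } s=\min\Big\{2,\sqrt{1+\alpha/\tau}\Big\}. \tag{5}
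$$

**Proof.** See Appendix B. $\square$

Notice that $\gamma_*$ does not depend on the size of the data. It also stops depending on $\alpha$ once $\alpha\ge3\tau$.

## 4. Low rank subspace clustering below the critical weight

In this section we show that (1) becomes hard as soon as $\gamma<\gamma_*$. The penalty and the weight are fixed, and the only input is $D$.

**Theorem 3.** *Let $h$ be a rank surrogate and let $0<\gamma<\gamma_*$. There is a constant $\rho>1$ such that it is NP-hard to approximate $\operatorname{opt}_h(D)$ within a factor $\rho$. This holds even if the entries of $D$ come from a fixed set of at most five rationals and each row and column has at most five nonzero entries.*

To encode a 3-regular graph on $n$ vertices, let $W$ be the skew-symmetric matrix with $W_{ij}=-W_{ji}=1$ for each edge $\{i,j\}$ with $i<j$, and zeros elsewhere. Consider the data matrix

$$
D=\begin{bmatrix}dI+\epsilon W\\ \nu I\end{bmatrix}, \tag{6}
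$$

where the lower block is omitted if $\nu=0$.

**Theorem 4.** *Let $h$ be a rank surrogate, $0<\gamma<\gamma_*$ and $\xi>0$. There are rationals $d,\epsilon,\zeta>0$, $\nu\ge0$ and $c_1$ such that, for every simple 3-regular graph, the matrix (6) satisfies*

$$
\big|\operatorname{opt}_h(D)-(c_1n-\zeta\iota)\big|\le\xi\zeta n. \tag{7}
$$

**Proof.** See Appendix B. $\square$

**Proof of Theorem 3.** Apply Theorem 4 with $\xi=\xi_0/2$, and let $\rho=1+\xi\zeta/(c_1+\xi\zeta)$. Since $\operatorname{opt}_h(D)\le(c_1+\xi\zeta)n$, an estimate within a factor $\rho$ has error at most $\xi\zeta n$. By (7), it determines $\iota$ within $\pm\xi_0n$. $\square$

The idea behind (6) is as follows. When $\gamma<\gamma_*$, there is a scalar $b$ for which two decisions have the same cost: keep $b$, or treat it as corrupted and lower it to some $a<b$. With $d\approx b$, each diagonal entry of $D$ faces this choice. For a type II penalty, the edges couple the choices at order $\epsilon^2$, and correcting both ends of an edge carries a surcharge $J\epsilon^2$, where

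$$
J=\frac{b-a}{b+a}\Big(\frac\gamma a-\frac{h'(b)}b\Big). \tag{8}
$$

Since $h'(b)\le\gamma$, this is positive however close $\gamma$ is to $\gamma_*$. For a suitable $d$, the best set of entries to correct is then a largest independent set.

Producing interactions at second order is a familiar device in Hamiltonian complexity (Kempe et al., 2006). The difficulty here is to control all matrices $E$, including non-diagonal ones, uniformly in $n$ and without assuming that $h$ is smooth.

Notice that, for fixed $C$ and rational weights, $P$ is a convex quadratic program. It is therefore also NP-hard to find just the affinity matrix $C$ of a near-optimal solution.

## 5. Low rank subspace clustering with small effective rank

The matrices (6) have full column rank. In this section we show that large rank is necessary for hardness. We begin with a property of optimal errors, obtained from the majorization used in iteratively reweighted least squares (Mohan and Fazel, 2012). A subscript $+$ on a derivative denotes the right derivative.

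**Lemma 1.** *Let $h$ be of type II and let $E$ solve (1). Let $X=D-E$ and $\Omega=2f'_+(X^\top X)$.*

*(a) $E$ has at most $2\kappa\Psi_h(X)/\gamma^2$ nonzero entries.*

*(b) If a row of $E$ is nonzero, the corresponding row $p$ of $D$ satisfies $\gamma^2\le\kappa\,p\,\Omega p^\top\le\kappa^2\|p\|_2^2$.*

**Proof.** We have $0\preceq\Omega\preceq\kappa I$. Apply Lemma 2(c) with the eigenvectors of $X^\top X$, and bound $f$ by its tangent lines. This gives, for all $X'$,

$$
\Psi_h(X')\le\Psi_h(X)+\tfrac12\operatorname{trace}\big(\Omega(X'^\top X'-X^\top X)\big),
$$

with equality at $X'=X$. Hence $E$ also minimizes $\frac12\operatorname{trace}((D-E')\Omega(D-E')^\top)+\gamma\|E'\|_1$ over $E'$. It follows that

$$
(X\Omega)_{ij}=\gamma\operatorname{sign}(E_{ij})\quad\text{whenever }E_{ij}\ne0. \tag{9}
$$

Since $tf'_+(t)\le f(t)$, we have $4tf'_+(t)^2\le2\kappa f(t)$. Thus $\|X\Omega\|_F^2\le2\kappa\Psi_h(X)$, and (a) follows from (9).

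If $e\neq0$ is the row of $E$ corresponding to $p$, then (9) gives

$$
\gamma\|e\|_1=(p-e)\Omega e^\top\le p\,\Omega e^\top\le\|p\,\Omega\|_2\|e\|_1 .
$$

Part (b) follows because $\Omega^2\preceq\kappa\Omega\preceq\kappa^2I$. $\square$

For $h=h_{\tau,\alpha}$, define the *effective rank* of the data as $r=2+\Psi_h(D)$. Since $h\le1$, it is at most $2+\operatorname{rank}(D)$. When $\gamma_*<\infty$, it is also $O(1+\operatorname{opt}_h(D))$ by Theorem 1.

**Theorem 5.** *Fix the weights, with $\min\{\tau,\alpha\}<\infty$. From the SVD of $D$ one can select $O(r^3)$ rows and $O(r^3)$ columns such that every optimal $E$ has $O(r)$ nonzero entries, all in the selected submatrix. For $0<\delta\le1$, a solution of $P$ within $\delta$ of the optimal cost can be found with $(r/\delta)^{O(r)}$ SVDs of $M\times N$ matrices.*

**Proof.** Comparison with $E=0$ gives $\Psi_h(X)\le r$ and $\|E\|_2\le\|E\|_1\le r/\gamma$. By Lemma 1(a), $E$ has at most $q=2\kappa r/\gamma^2$ nonzero entries.

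Since $tf'_+(t)\le f(t)\le1$, we have $\Omega\preceq(\kappa+2)(I+X^\top X)^{-1}$. Also, $D^\top D\preceq2X^\top X+2E^\top E$ implies

$$
I+D^\top D\preceq2(1+r^2/\gamma^2)(I+X^\top X).
$$

Let $\ell_i=[D(I+D^\top D)^{-1}D^\top]_{ii}$ be the ridge leverage score of row $i$ (Alaoui and Mahoney, 2015). By Lemma 1(b), row $i$ of $E$ can be nonzero only if

$$
\ell_i\ge\frac{\gamma^2}{2\kappa(\kappa+2)(1+r^2/\gamma^2)}. \tag{10}
$$

Concavity gives $f(t)\ge f(1)\min\{1,t\}$, so

$$
\sum_i\ell_i=\sum_i\frac{\sigma_i(D)^2}{1+\sigma_i(D)^2}\le\frac r{f(1)}.
$$

Therefore only $O(r^3)$ rows satisfy (10). The columns are selected in the same way, because (1) is invariant under transposition.

By (4), rounding the entries of $E$ toward zero to multiples of $\delta/((\gamma+\gamma_*)q)$ raises the cost by at most $\delta$. Each of the $O(r)$ nonzero entries then has $O(r^6)$ possible positions and $O(r^2/\delta)$ possible values. We evaluate every candidate with one SVD and keep the best. $\square$

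By Theorem 3, the dependence on $r$ cannot be made polynomial unless $\mathrm P=\mathrm{NP}$.

## 6. Discussion and conclusion

We have shown that, unless $\mathrm P=\mathrm{NP}$, LRSC is tractable exactly for those weights at which its gross error term is never needed. The same is true for the usual non-convex surrogates of the rank.

Weights used in practice fall on the hard side. Vidal and Favaro (2014) use $(\tau,\alpha,\gamma)=(420,3000,5)$ for motion segmentation, where $\gamma_*\approx20.5$, and $(0.07,0.07,0.01)$ for face clustering, where $\gamma_*\approx0.24$.

Our lower bound is a worst-case statement and does not preclude recovery under statistical assumptions. The factor $\rho$ depends on the weights, and we have not tried to optimize it. Finding the best achievable ratio between $\rho$ and $\gamma_*/\gamma$ remains open, as does the corresponding classification for column-wise errors.

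## Appendix A. Matrix inequalities

This appendix collects three classical facts and one expansion. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order, and $\|\cdot\|_2$ is the spectral norm.

**Lemma 2.**

*(a) (Lidskii–Mirsky) $\sum_i|\sigma_i(X)-\sigma_i(X')|\le\|X-X'\|_*\le\|X-X'\|_1$. For symmetric matrices, the same holds with eigenvalues in place of singular values.*

*(b) (Fan–Hoffman) For square $X$, $\sigma_i(X)\ge\lambda_i\big(\frac12(X+X^\top)\big)$.*

*(c) If $f$ is concave with $f(0)=0$ and $\{q_i\}$ is an orthonormal basis, then $\sum_if(\sigma_i(X)^2)\le\sum_if(\|Xq_i\|_2^2)$.*

**Proof.** For (a) and (b), see Bhatia (1997, Chapters III and IV). Part (c) is Jensen's inequality, since the numbers $\|Xq_i\|_2^2$ are obtained from the eigenvalues of $X^\top X$ by a doubly stochastic matrix. $\square$

For an even $C^\infty$ function $\psi$ whose derivative has compact support, let

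$$
K_\psi(x,x')=\int_0^1\psi''\big(tx-(1-t)x'\big)\,dt .
$$

This function is symmetric, bounded and Lipschitz. It equals $(\psi'(x)+\psi'(x'))/(x+x')$ when $x+x'\ne0$. We write $\sum_{\{i,j\}}$ for a sum over the edges of the graph.

**Lemma 3.** *There is a constant $c_\psi$, depending only on $\psi$, such that for all $\epsilon>0$ and all $n\times n$ matrices $Z=\operatorname{diag}(z)+B$,*

$$
\Big|\Psi_\psi(Z+\epsilon W)-\Psi_\psi(Z)-\epsilon^2\sum_{\{i,j\}}K_\psi(z_i,z_j)\Big|\le c_\psi\big(\epsilon\|B\|_1+\epsilon^3n\big).
$$

**Proof.** Let $\hat X=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix}$, so that $\Psi_\psi(X)=\frac12\operatorname{trace}\psi(\hat X)$. Up to an additive constant, $\psi(x)=\int e^{\mathrm itx}\varphi(t)\,dt$ for a Schwartz function $\varphi$.

By Duhamel's formula, the $l$th derivative of $e^{\mathrm it\hat X}$ in directions $\Delta_1,\dots,\Delta_l$ is $(\mathrm it)^l$ times an average of matrix products. Each product contains every $\hat\Delta_j$ once, and its other factors are unitary. Taking traces gives

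$$
\big|\mathrm d^l\Psi_\psi(X)[\Delta_1,\dots,\Delta_l]\big|\le\Big(\int|t|^l|\varphi(t)|\,dt\Big)\|\Delta_1\|_*\prod_{j\ge2}\|\Delta_j\|_2. \tag{A.1}
$$

We have $\|W\|_2\le3$ and $\|W\|_*\le3n$. By (A.1) with $l=2$, replacing $Z$ by $\Lambda=\operatorname{diag}(z)$ changes $\Psi_\psi(Z+\epsilon W)-\Psi_\psi(Z)$ by $O(\epsilon\|B\|_1)$. By (A.1) with $l=3$, the second-order Taylor expansion at $\Lambda$ has remainder $O(\epsilon^3n)$.

To compute this expansion, write $W=\sum_eW_e$, with one term per edge. Given distinct edges $e$ and $e'$, negate the row and the column of a vertex in $e\setminus e'$. This preserves $\Psi_\psi$, $\Lambda$ and $W_{e'}$, and it negates $W_e$. Hence the first derivatives and the mixed second derivatives vanish.

For a single edge with $z_i+z_j>0$, the block $\begin{bmatrix}z_i&\epsilon\\-\epsilon&z_j\end{bmatrix}$ has singular values

$$
\tfrac12\Big|\sqrt{(z_i+z_j)^2+4\epsilon^2}\pm(z_i-z_j)\Big|.
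$$

Since $\psi$ is even, the coefficient of $\epsilon^2$ is $K_\psi(z_i,z_j)$. The case $z_i+z_j<0$ follows by negating the block, and the case $z_i+z_j=0$ by continuity. $\square$

## Appendix B. Proofs of the main theorems

### B.1. Proof of Theorem 2

If $\tau=\infty$ and $\alpha<\infty$, then $h(\sigma)=\min\{1,\alpha\sigma^2/2\}$. If $\alpha=\infty$ and $\tau<\infty$, then $h(\sigma)$ equals $\tau\sigma^2/2$ for $\sigma\le1/\sqrt\tau$ and $1-1/(2\tau\sigma^2)$ otherwise. If both weights are infinite, $h$ jumps at $0$. The Lipschitz constants in these cases are $\sqrt{2\alpha}$, $\sqrt\tau$ and $\infty$.

Now let both weights be finite. The linear branch of $\mathcal P_{\alpha,\tau}$ corresponds to $u=1$ in (2). This choice is optimal exactly when $\sigma^2$ is at most

$$
\sigma_*^2=\inf_{0\le u<1}\frac{2(1-u)}{w(1)-w(u)}=\frac{2(\alpha+\tau)}{\alpha^2\tau}\min_{0\le u\le1}\frac{\alpha+\tau u^2}{1+u}.
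$$

The derivative of the last fraction has the sign of $\tau u^2+2\tau u-\alpha$, so the minimum is attained at $u_*=s-1$. Substitution gives $(\kappa\sigma_*)^2=4\tau(s-1)/s^2$, where $\kappa=\alpha\tau/(\alpha+\tau)$. On $[0,\sigma_*]$ we have $h(\sigma)=\kappa\sigma^2/2$, whose largest slope is $\kappa\sigma_*$.

It remains to bound the slope for $\sigma>\sigma_*$. Let $u$ minimize (2) at $\sigma$. Since $u_*$ minimizes (2) at $\sigma_*$, adding the two optimality inequalities gives $w(u)\le w(u_*)$, hence $u\le u_*$. Moreover $u<1$ because $\sigma>\sigma_*$, and $u>0$ because $w'(0)=0$. Thus $w'(u)\sigma^2=2$. Wherever $h$ is differentiable we have $h'(\sigma)=w(u)\sigma$, and so

$$
h'(\sigma)^2=\frac{2w(u)^2}{w'(u)}=\tau u^3\le\tau(s-1)^3\le(\kappa\sigma_*)^2,
$$

where the last step uses $s(s-1)\le2$. Since $h$ is locally Lipschitz, $\gamma_*=\kappa\sigma_*$. $\square$

### B.2. Proof of Theorem 4

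We have $|\operatorname{opt}_h(D)-\operatorname{opt}_h(D')|\le\gamma\|D-D'\|_1$, and (6) has at most $5n$ nonzero entries. Since $\xi$ is arbitrary, it suffices to find real constants and then approximate them by rationals.

The proof has five steps, and $\nu=0$ until the last one. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\epsilon\to0$ and are uniform over graphs and over $E$. We write $x^+=\max\{x,0\}$.

**Step 1. The scalar problem.** Let $k(x)=h(x)-\gamma x$. Since $\gamma<\gamma_*$, there are $0\le m_0<m$ with $k(m_0)<k(m)$. Define

$$
\mu=\min_{[0,m]}k,\qquad T=\{x\in[0,m]:k(x)=\mu\},\qquad a=\max T,\qquad b=\min\{x>m:k(x)=\mu\}.
$$

The point $b$ exists because $k$ is continuous on $(0,\infty)$ and tends to $-\infty$. We have $a<m<b$, and $k>\mu$ on $[0,b)\setminus T$.

Fix $\theta>0$, to be chosen later. For small $\epsilon$, let $d$ be the smallest $x>m$ with $k(x)=\mu+\theta\epsilon^2$. Then $d<b$, $d\to b$, and $k\ge\mu+\theta\epsilon^2$ on $[m,d]$. Set $D=dI+\epsilon W$ and $c_0=\mu+\gamma d$.

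**Step 2. A lower bound for all error matrices.** Call $\psi$ a *test function* if it is as in Lemma 3 and both $\psi$ and $h-\psi$ are nondecreasing on $[0,\infty)$. We claim that, for every fixed test function,

$$
\operatorname{opt}_h(D)\ge c_0n+\epsilon^2\min_{x\in(T\cup\{b\})^n}H_\psi(x)-o(\epsilon^2)n, \tag{B.1}
$$

where

$$
H_\psi(x)=\theta\,\#\{i:x_i=b\}+\sum_{\{i,j\}}K_\psi(x_i,x_j).
$$

Given $E$, write $Z=dI-E=\operatorname{diag}(z)+B$, where $B$ has zero diagonal. Because $W$ is skew-symmetric, $Z$ and $D-E=Z+\epsilon W$ have the same symmetric part $Z_s$. Let $x_1,\dots,x_n$ be the eigenvalues of $Z_s$, indexed in the same order as the $z_i$. Lemma 2(a) gives $\sum_i|x_i-z_i|\le\|B\|_1$.

By Lemma 2(b) and monotonicity,

$$
\Psi_{h-\psi}(Z+\epsilon W)\ge\sum_i(h-\psi)(x_i^+)\qquad\text{and}\qquad\Psi_\psi(Z)\ge\sum_i\psi(x_i^+).
$$

We add these inequalities and apply Lemma 3. Since $K_\psi$ is Lipschitz and the degrees are bounded, replacing $z$ by $x$ in the sum over edges costs $O(\epsilon^2)\|B\|_1$. We obtain

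$$
\Psi_h(D-E)\ge\sum_ih(x_i^+)+\epsilon^2\sum_{\{i,j\}}K_\psi(x_i,x_j)-O(\epsilon)\|B\|_1-O(\epsilon^3)n. \tag{B.2}
$$

Next we bound $\|E\|_1$. Let $Q$ be the orthogonal projector onto the eigenvectors of $Z_s$ with eigenvalue less than $d$, and let $Y=Q-\frac12(I-Q)$. The diagonal entries of $Q$ lie in $[0,1]$. Its other entries have magnitude at most $\|Q-\frac12I\|_2=\frac12$. Hence $|Y_{ii}|\le1$, and $|Y_{ij}|\le\frac34$ for $i\ne j$. Since $Y$ is symmetric, $\langle Y,E\rangle=\langle Y,dI-Z_s\rangle$. Therefore

$$
\|E\|_1\ge\langle Y,E\rangle+\tfrac14\|B\|_1=\sum_i\Big[(d-x_i)^++\tfrac12(x_i-d)^+\Big]+\tfrac14\|B\|_1. \tag{B.3}
$$

For small $\epsilon$, the term $\frac\gamma4\|B\|_1$ absorbs the term $O(\epsilon)\|B\|_1$ in (B.2). Thus the cost of $E$ is at least

$$
c_0n+\sum_iv(x_i)+\epsilon^2\sum_{\{i,j\}}K_\psi(x_i,x_j)-O(\epsilon^3)n, \tag{B.4}
$$

where $v(x)=h(x^+)+\gamma(d-x)^++\frac\gamma2(x-d)^+-c_0$. This function satisfies

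$$
\begin{aligned}
v(x)&=k(0)-\mu+\gamma|x| &&\text{for }x\le0,\\
v(x)&=k(x)-\mu &&\text{for }0\le x\le d,\\
v(x)&\ge\theta\epsilon^2+\tfrac\gamma2(x-d) &&\text{for }x\ge d .
\end{aligned}
$$

In particular, $v\ge0$ everywhere and $v\ge\theta\epsilon^2$ on $[m,\infty)$.

Fix $0<\eta<b-m$ and take $\epsilon$ so small that $d>b-\eta$. On $(-\infty,b-\eta]$, the function $v$ is independent of $\epsilon$, lower semicontinuous, coercive, and positive off $T$. On $[b+\eta,\infty)$ it is at least $\gamma\eta/2$. Hence there is a $\beta>0$, independent of $\epsilon$, such that $v\ge\beta$ at all points at distance at least $\eta$ from $T\cup\{b\}$.

Move each such distant $x_i$ to $a$. This changes $\epsilon^2\sum K_\psi$ by $O(\epsilon^2)$, which is less than $\beta\le v(x_i)$ for small $\epsilon$. Move every other $x_i$ to a nearest point of $T\cup\{b\}$. Each of these moves changes $\epsilon^2\sum K_\psi$ by $O(\eta\epsilon^2)$, with a constant independent of $\eta$. Any $x_i$ moved to $b$ exceeded $m$, and so had $v(x_i)\ge\theta\epsilon^2$.

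Therefore (B.4) is at least $c_0n+\epsilon^2\min H_\psi-O(\eta\epsilon^2+\epsilon^3)n$. Since $\eta$ is arbitrary, (B.1) follows.

**Step 3. Penalties of type I.** Here $k$ is concave, so $k(m)>k(0)=0$ and $k>0$ on $(0,m]$. Thus $T=\{0\}$ and $c_0=\gamma d$.

For the lower bound, replace $h$ on $[0,m]$ by its chord, whose slope exceeds $\gamma$. This gives a penalty of type I that is no larger than $h$ and has the same $\mu$, $T$, $b$ and $d$. It admits a test function with $\psi'(x)=\theta x$ near $0$, with $0\le\psi'\le\gamma$ on $[0,m]$, and with $\psi'=0$ on $[m,\infty)$. Then $K_\psi(0,0)=\theta$ and $K_\psi(0,b)=K_\psi(b,b)=0$.

With $S=\{i:x_i=0\}$, we get $H_\psi(x)=\theta(n-|S|+e(S))$. By (3) and (B.1),

$$
\operatorname{opt}_h(D)\ge c_0n+\theta\epsilon^2(n-\iota)-o(\epsilon^2)n. \tag{B.5}
$$

For the upper bound, let $S$ be a largest independent set and let $L$ be its complement. Form $X$ from $D$ by replacing the block $D_{SS}=dI$ with $\epsilon^2W_{SL}D_{LL}^{-1}W_{LS}$. The Schur complement of $D_{LL}$ in $X$ vanishes, so $X$ has rank $|L|$.

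By the Neumann series, the absolute row sums of the new block are at most $9\epsilon^2/(d-3\epsilon)$. Hence, for small $\epsilon$,

$$
\|D-X\|_1\le d|S|+10\epsilon^2n/b\qquad\text{and}\qquad\|X\|_F^2\le d^2|L|+4\epsilon^2n .
$$

The mean of the nonzero singular values of $X$ is therefore at most $d+2\epsilon^2n/(d|L|)$. Also $h'_+(d)\le\gamma$, because $k$ is concave and $k(d)<k(m)$. Jensen's inequality now gives $\Psi_h(X)\le|L|h(d)+3\gamma\epsilon^2n/b$. Since $h(d)=\gamma d+\theta\epsilon^2$, we conclude that

$$
\operatorname{opt}_h(D)\le c_0n+\theta\epsilon^2(n-\iota)+13\gamma\epsilon^2n/b. \tag{B.6}
$$

Choose $\theta=13\gamma/(b\xi)$ and then $\epsilon$ small. Bounds (B.5) and (B.6) give (7) with $\zeta=\theta\epsilon^2$ and $c_1=c_0+\zeta$.

**Step 4. Penalties of type II that are differentiable at $b$.** Since $h(x)\le\kappa x^2/2$, we have $\mu<0$, and so $T$ is a compact subset of $(0,m)$. At a point of $T$, minimality gives $h'_-\le\gamma\le h'_+$, while concavity of $f$ gives $h'_+\le h'_-$. Thus $h'=\gamma$ on $T$.

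Let $y=h'(b)$. Then $0\le y\le\gamma$, because $k>k(b)$ on $[m,b)$. Since $f$ is concave, $h'_+(x)=2xf'_+(x^2)$ is continuous at every point of $T\cup\{b\}$. Set

$$
K_{aa}=\frac\gamma a,\qquad K_{ab}=\frac{\gamma+y}{a+b},\qquad K_{bb}=\frac yb .
$$

Then $K_{aa}>K_{ab}>K_{bb}$, and $K_{aa}-2K_{ab}+K_{bb}$ is the positive number $J$ in (8). We choose $\theta=3(K_{ab}-K_{bb})+J$.

For a vertex set $S$, let $H_0(S)$ be $\theta(n-|S|)$ plus a charge for each edge. The charge is $K_{aa}$, $K_{ab}$ or $K_{bb}$, according to whether the edge has two, one or no endpoints in $S$. There are $3n/2$ edges, and $3|S|-2e(S)$ of them have exactly one endpoint in $S$. Hence

$$
H_0(S)=\big(\theta+\tfrac32K_{bb}\big)n-J\big(|S|-e(S)\big). \tag{B.7}
$$

For the lower bound, fix $0<\delta<1$. There are disjoint open neighborhoods of $T$ and $b$ in $(0,\infty)$ on which $h'_+$ is at least $(1-\delta)\gamma$ and $(1-\delta)y$, respectively. Take smooth functions $\chi_T$ and $\chi_b$ with values in $[0,1]$ and compact support in these neighborhoods, equal to $1$ on $T$ and at $b$. Setting $\psi'=(1-\delta)(\gamma\chi_T+y\chi_b)$ on $[0,\infty)$ defines a test function.

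Since $T\subset(0,a]$, we have $H_\psi(x)\ge(1-\delta)H_0(\{i:x_i\in T\})$. As $H_0=O(n)$ and $\delta$ is arbitrary, (B.1) gives

$$
\operatorname{opt}_h(D)\ge c_0n+\epsilon^2\min_SH_0(S)-o(\epsilon^2)n. \tag{B.8}
$$

For the upper bound, take any $S$. Let $x_i=a$ for $i\in S$ and $x_i=d$ otherwise, and let $\Lambda=\operatorname{diag}(x)$ and $X=\Lambda+\epsilon W$. Then

$$
\sum_ih(x_i)+\gamma\|D-X\|_1=c_0n+\theta\epsilon^2(n-|S|). \tag{B.9}
$$

The matrix $R$ with entries $R_{ij}=-W_{ij}/(x_i+x_j)$ is skew-symmetric, and $\|R\|_2\le3/(2a)$. The columns $q_i$ of $e^{\epsilon R}$ are therefore orthonormal, and in spectral norm

$$
Xe^{\epsilon R}=\Lambda+\epsilon(W+\Lambda R)+\epsilon^2\big(WR+\tfrac12\Lambda R^2\big)+O(\epsilon^3).
$$

The $(j,i)$ entry of $W+\Lambda R$ is $W_{ji}x_i/(x_i+x_j)$. The $(i,i)$ entry of $WR+\frac12\Lambda R^2$ is

$$
\sum_{j\sim i}\Big[\frac1{x_i+x_j}-\frac{x_i}{2(x_i+x_j)^2}\Big],
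$$

where $j$ runs over the neighbors of $i$. It follows that

$$
\|Xq_i\|_2^2=x_i^2+\epsilon^2\sum_{j\sim i}\frac{2x_i}{x_i+x_j}+O(\epsilon^3).
$$

Lemma 2(c) and the tangent line of $f$ at $x_i^2$ now give

$$
\Psi_h(X)\le\sum_ih(x_i)+\epsilon^2\sum_{\{i,j\}}\frac{h'_+(x_i)+h'_+(x_j)}{x_i+x_j}+O(\epsilon^3)n. \tag{B.10}
$$

Since $d\to b$ and $h'_+(d)\to y$, (B.9) and (B.10) show that $E=D-X$ costs at most $c_0n+\epsilon^2H_0(S)+o(\epsilon^2)n$. Together with (B.7), (B.8) and (3), this yields

$$
\operatorname{opt}_h(D)=\Big[c_0+\epsilon^2\big(\theta+\tfrac32K_{bb}\big)\Big]n-J\epsilon^2\iota+o(\epsilon^2)n .
$$

For small $\epsilon$, this is (7) with $\zeta=J\epsilon^2$.

**Step 5. General penalties of type II.** We use the lower block of (6) to move $b$ away from any corner of $h$. For $0<\nu<\gamma/\kappa$, the function $h_\nu(x)=f(x^2+\nu^2)-f(\nu^2)$ is again of type II. By Lemma 1(b), an optimal $E$ vanishes on the rows of $\nu I$. Hence, for every $n\times n$ matrix $D_0$,

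$$
\operatorname{opt}_h\begin{bmatrix}D_0\\\nu I\end{bmatrix}=\operatorname{opt}_{h_\nu}(D_0)+nh(\nu).
$$

It therefore suffices to find a $\nu$ for which Step 4 applies to $h_\nu$.

In the variable $t=\sqrt{x^2+\nu^2}$, the function $h_\nu(x)-\gamma x$ equals, up to a constant,

$$
k_\nu(t)=h(t)-\gamma\sqrt{t^2-\nu^2},\qquad t\ge\nu .
$$

By continuity we may assume $m_0>0$, and then $k_\nu(m_0)<k_\nu(m)$ for all small $\nu$. Thus Step 1 applies to $h_\nu$. In the variable $t$, it produces a minimizer $a_\nu$ of $k_\nu$ on $[\nu,m]$ and the first point $b_\nu>m$ with $k_\nu(b_\nu)=k_\nu(a_\nu)$.

If $\nu<\nu'$, then $k_{\nu'}-k_\nu$ is strictly decreasing on $[\nu',\infty)$. Hence

$$
k_{\nu'}(b_\nu)-k_{\nu'}(a_{\nu'})<k_\nu(b_\nu)-k_\nu(a_{\nu'})\le0,
$$

which implies $b_{\nu'}<b_\nu$. So $b_\nu$ takes uncountably many values. Since $f$ is concave, $h$ fails to be differentiable at only countably many points. We can therefore choose $\nu$ so that $h$ is differentiable at $b_\nu$, and Step 4 applies to $h_\nu$. $\square$
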